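\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\Oh{\mathcal{O}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Orderings that make threshold $LU$ factorisation\\ of planar M-matrices nearly linear in cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian elimination in which entries below a threshold $\tau$ are flushed to zero. The matrix may be any nonsingular M-matrix of order $n$, symmetric or not, that has a planar graph and is scaled to have unit diagonal. This includes the five-point upwind scheme for convection-reaction-diffusion problems, with any perturbation parameter, any flow and any rectangular mesh. We prove that the unknowns can be ordered so that, when $m$ of them remain, the exact pivot row and column have $\tilde\Oh(\sqrt{n/m})$ entries of modulus at least $\tau$. Here $\tilde\Oh$ hides a fixed power of $\ln(2n\|A^{-1}\|_\infty/\tau)$. In this ordering the factorisation takes $\tilde\Oh(n)$ operations and has backward error at most $n\tau$. Without a threshold, order $n^{3/2}$ operations are needed on a square grid. A recirculating flow shows that the square-root law is sharp up to the logarithms. The main tool is an inequality for intersections of weighted walks in a planar graph. The ordering is found in randomised polynomial time, which is not included in the operation count.
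\end{abstract}

\section{Introduction}\label{sec:intro}

Our model is the two-dimensional problem
\begin{equation}\label{eq:pde}
-\eps\Delta u+\mathbf a(x,y)\cdot\nabla u+b(x,y)u=f(x,y)\ \text{ in }\Omega=(0,1)^2,\qquad u=g\ \text{ on }\partial\Omega,
\end{equation}
with $\eps>0$ and $b\ge0$. The flow $\mathbf a=(a_1,a_2)$ is unrestricted. It may vanish, or have closed streamlines, sources and sinks.

Take any rectangular mesh, with widths $h_i$ in the $x$-direction, and put $\bar h_i=(h_i+h_{i+1})/2$ and $a_1^\pm=\max(\pm a_1,0)$. In the upwind scheme, the coefficients of the western and eastern neighbours of a mesh point are
\begin{equation}\label{eq:scheme}
-\frac{\eps}{\bar h_ih_i}-\frac{a_1^+}{h_i}\qquad\text{and}\qquad-\frac{\eps}{\bar h_ih_{i+1}}-\frac{a_1^-}{h_{i+1}}.
\end{equation}
The other two neighbours are treated likewise, and the central coefficient makes the stencil sum to $b$. After each row is divided by its diagonal entry, the $n\times n$ system matrix has the form
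\begin{equation}\label{eq:class}
A=I-P,\qquad P\ge0\text{ entrywise},\qquad \rho(P)<1,\qquad\text{the graph of $A$ is planar}.
\end{equation}
Here $\rho$ is the spectral radius, and the graph joins distinct indices $x,y$ if $P(x,y)+P(y,x)>0$. Every nonsingular M-matrix with a planar graph can be scaled to this form, and \eqref{eq:class} is all that we shall assume.

Nested dissection factorises such a matrix in $\Oh(n^{3/2})$ operations \cite{George,LRT}, and on a square grid no ordering does better \cite{HMR}. These counts take no account of the size of the entries. MacLachlan and Madden \cite{MM} noticed that, for singularly perturbed problems, much of the fill-in is small enough to underflow. Nhan and Madden \cite{NM15} explained this for reaction-diffusion problems on a uniform mesh, in the natural ordering, when the layer width is far below the mesh width. They found that only $\Oh(n)$ entries of the Cholesky factor survive, and suggested that an incomplete factorisation might therefore be nearly exact. They left open the analysis of edge layers, and that of $LU$ factors for convection-diffusion. Preconditioners for layer-adapted meshes were later analysed in \cite{NM21,MMN}.

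The decay in \cite{NM15} comes from strong diagonal dominance, which is lost inside layers and in recirculating flows. Our aim is to show that it is not needed, provided that the ordering may be chosen. Let $0<\tau\le1$, and write
\begin{equation}\label{eq:ell}
\kappa=\|A^{-1}\|_\infty,\qquad \ell=\ln(2n\kappa/\tau).
\end{equation}
Let $n_j$ be the number of off-diagonal entries of modulus at least $\tau$ in the pivot row and pivot column at step $j$ of exact Gaussian elimination. We prove (Theorem~\ref{thm:main}) that every matrix \eqref{eq:class} has an ordering in which
\begin{equation}\label{eq:main}
n_j\le C\ell^{11/2}\sqrt{\frac{n}{n-j+1}},\qquad j=1,\dots,n,
\end{equation}
with $C$ an absolute constant. In that ordering, the classical drop-tolerance factorisation takes $\Oh(n\ell^{12})$ operations and has backward error at most $n\tau$ (Theorem~\ref{thm:cost}). For the scheme \eqref{eq:scheme}, a diagonal shift of size $\tau$ makes the bound on the cost independent of $\eps$, the coefficients and the mesh (Corollary~\ref{cor:mesh}). The bound \eqref{eq:main} allows some $n_j$ to be of order $n^{1/3}$, and for one recirculating flow we show that this happens in every ordering when $\tau=n^{-4}$ (Theorem~\ref{thm:lower}).

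Incomplete factorisations of M-matrices were studied by Meijerink and van der Vorst \cite{MV}. Threshold versions are in everyday use \cite{Saad}, and their sensitivity to the ordering is well documented \cite{BSD}. The closest complexity result that we know is that of Sch\"afer, Sullivan and Owhadi \cite{SSO} (see also \cite{SKO}), who prove that exact Cholesky factors are nearly sparse in multiscale orderings. Their operators are symmetric and uniformly elliptic, their constants depend on the ellipticity and on the homogeneity of the mesh, and for second-order problems in the plane their theory uses a change of basis. Another line of work replaces the fill-in by a reweighted random sample, and gives nearly linear time solvers for undirected and directed graph Laplacians \cite{KS,Cohen}. Those factors are preconditioners, rather than accurate approximations of the exact factors. We do not obtain a faster solver than these, because our construction of the ordering takes $\Oh(n^4)$ operations. Our results concern the exact factors, and what the classical algorithm can achieve.

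In Section~\ref{sec:walks} we write the fill-in entries as sums over walks. Sections~\ref{sec:cross} and~\ref{sec:meet} show that, in a planar graph, short walks of non-negligible total weight can meet often only if some vertex lies on many of them. In Section~\ref{sec:order} we obtain \eqref{eq:main} by postponing the elimination of such vertices. Section~\ref{sec:cost} treats the algorithm and layer-adapted meshes, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} lists what remains open.

\section{$LU$ factorisation on a planar graph}

\subsection{The fill-in entries as sums over walks}\label{sec:walks}

Let $A$ satisfy \eqref{eq:class}, with index set $V$ and $n\ge2$, and fix a drawing of its graph on the sphere. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise.

A \emph{walk} is a sequence $\omega=(v_0,\dots,v_m)$, $m\ge0$, whose \emph{weight} $w(\omega)=\prod_iP(v_{i-1},v_i)$ is positive. We put $|\omega|=m+1$. Two walks \emph{meet} if they share a vertex. For $Z\subseteq V$, let $G_Z(x,y)$ be the total weight of the walks from $x$ to $y$ that avoid $Z$. By the Neumann series, $G_Z$ is the inverse of the principal submatrix of $A$ on $V\setminus Z$. We denote the determinant of this submatrix by $D(Z)>0$, and write $G=G_\emptyset$.

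The total weight $W$ of all walks satisfies $n\le W\le n\kappa$. By cutting walks into two or three parts, we see that
\begin{equation}\label{eq:W}
\sum_\omega|\omega|\,w(\omega)\le W^2,\qquad \sum_{\omega'\text{ has the segment }\omega}w(\omega')\le W^2w(\omega).
\end{equation}

Suppose that the unknowns in a set $F$ have been eliminated, and let $S$ be the Schur complement. For distinct $x,y\notin F$,
\begin{equation}\label{eq:schur}
-S(x,y)=\text{total weight of the walks from $x$ to $y$ whose interior vertices are in $F$}.
\end{equation}
The pivot row of $S$ is a row of $U$, and the pivot column, divided by the pivot, is a column of $L$. Each pivot is the reciprocal of some $G_Z(x,x)$, and so lies in $[1/\kappa,1]$.

We need two standard identities. The \emph{loop erasure} of a walk is the self-avoiding walk obtained by deleting its loops in the order in which they are closed. First \cite[Chap.~9]{LL}, if $\eta$ is self-avoiding and avoids $Z$, then the walks that avoid $Z$ and have loop erasure $\eta$ have total weight
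\begin{equation}\label{eq:LE}
w(\eta)\,D(Z\cup\eta)/D(Z).
\end{equation}
The second is Fomin's identity \cite{Fomin}. For $s\ne s'$ and $u\ne u'$ outside $Z$,
\begin{equation}\label{eq:fomin}
G_Z(s,u)G_Z(s',u')-G_Z(s,u')G_Z(s',u)=N_Z(u,u')-N_Z(u',u).
\end{equation}
Here $N_Z(u,u')$ is the sum of $w(\eta)w(\eta')D(Z\cup\eta\cup\eta')/D(Z)$ over disjoint self-avoiding walks $\eta$ from $s$ to $u$ and $\eta'$ from $s'$ to $u'$, both avoiding $Z$.

A \emph{route} is a random variable $\gamma$ whose values are walks. No Markov property is assumed. We write $p_v(\gamma)=\Pr(v\in\gamma)$, and $\iota(\gamma)$ for the probability that two independent copies of $\gamma$ meet. For $\Lambda\ge W$, a route is \emph{$\Lambda$-admissible} if
\[
|\gamma|\le\Lambda\quad\text{always},\qquad\text{and}\qquad\Pr(\gamma=\omega)\le\Lambda\,w(\omega)\quad\text{for every walk }\omega.
\]
The \emph{bridge} from $s$ to $t$ is the route that chooses a walk from $s$ to $t$ with probability proportional to its weight.

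\subsection{Walks that are forced to cross}\label{sec:cross}

If two independent routes always meet, then clearly $\sum_vp_v(\gamma)p_v(\gamma')\ge1$. The next lemma gains a further factor of $p_v(\gamma')$, at a logarithmic price. This is the source of our improvement on nested dissection. Its proof combines \eqref{eq:fomin} with an entropy estimate. There is an analogous cubic phenomenon for decision trees of monotone Boolean functions \cite{OSSS,BSW}, with monotonicity in the role that planarity has here.

\begin{lemma}\label{lem:cross}
Consider a matrix of the form \eqref{eq:class} whose graph is drawn in a closed disc. Suppose it has four vertices $s,s',t,t'$ on the boundary, in this cyclic order, and at most $n$ other vertices. Suppose that no step enters $s$ or $s'$, that no step leaves $t$ or $t'$, and that $G(s,t)G(s',t')>0$. Let $q_v$ and $q'_v$ be the probabilities that the bridges from $s$ to $t$ and from $s'$ to $t'$ visit $v$. Then
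\[
8\ln(1+4n\chi)\sum_vq_v(q'_v)^2\ge1,\qquad\text{where}\quad\chi=\frac{G(s,t')G(s',t)}{G(s,t)G(s',t')}.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the loop erasure of the first bridge, and let $\gamma'$ be the second bridge, independent of $\lambda$. We reveal $\lambda$ backwards from $t$.

Let $\sigma$ be a possible final segment of $\lambda$, with first vertex $v$. Let $H$ and $H'$ be the total weights of the walks to $v$, from $s$ and from $s'$ respectively, that visit $\sigma$ only at their last position. Two applications of \eqref{eq:LE} give
\begin{equation}\label{eq:tail}
\pi(\sigma):=\Pr(\lambda\text{ ends with }\sigma)=\frac{w(\sigma)D(\sigma)H}{D(\emptyset)G(s,t)}.
\end{equation}
If $v\ne s$, define probability vectors $r$ and $r'$, indexed by $u\notin\sigma$, by
\[
r_u=G_\sigma(s,u)P(u,v)/H,\qquad r'_u=G_\sigma(s',u)P(u,v)/H'.
\]
(If $H'=0$, put $r'=r$.) Define also
\[
M(\sigma)=\frac{H'}{H}\,\frac{G(s,t')}{G(s',t')},\qquad z(\sigma)=\frac{H'\,G(v,t')}{G(s',t')}.
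\]
When $\sigma$ is extended by a vertex $u$, the new values of $H$, $H'$ and $D$ are
\[
G_\sigma(s,u)/G_\sigma(u,u),\qquad G_\sigma(s',u)/G_\sigma(u,u),\qquad D(\sigma)G_\sigma(u,u).
\]
Hence, given $\sigma$, the preceding vertex of $\lambda$ is $u$ with probability $r_u$, and $M$ is then multiplied by $r'_u/r_u$. Initially $\sigma=(t)$ and $M=\chi$. The number $z(\sigma)$ is the probability that $\gamma'$ first meets $\sigma$ at $v$, and $H\,G(v,t')\le G(s,t')$. Therefore
\begin{equation}\label{eq:z}
z(\sigma)\le q'_v\qquad\text{and}\qquad z(\sigma)\le M(\sigma).
\end{equation}

By planarity, $\gamma'$ meets $\lambda$, and it cannot do so at one of the four boundary vertices. So let $v$ be another vertex. By \eqref{eq:LE} and \eqref{eq:tail}, the probability that $\lambda$ ends with $\sigma$, and that $\gamma'$ first meets $\lambda$ at $v$, is
\[
\frac{\pi(\sigma)}{H}\,T\,\frac{G(v,t')}{G(s',t')},\qquad\text{where}\quad T=\sum_{u\ne u'}P(u,v)P(u',v)N_\sigma(u,u').
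\]
A nonzero term of $T$ provides three paths from $v$ to $s$, $s'$ and $t$, disjoint except at $v$. They start along $vu$, along $vu'$, and along the first edge of $\sigma$. The cyclic order of these three edges at $v$ must agree with that of $s,s',t$ on the boundary. So at most one of the terms $(u,u')$ and $(u',u)$ is nonzero, and \eqref{eq:fomin} yields
\[
T=\tfrac12HH'\sum_{u,u'}|r_ur'_{u'}-r_{u'}r'_u|\le HH'\,\|r-r'\|_1.
\]
Summing over $\sigma$, we obtain
\begin{equation}\label{eq:one}
1\le\Ex\sum_\sigma z(\sigma)\,\|r-r'\|_1,
\end{equation}
where the sum is over the at most $n$ final segments of $\lambda$ that start at neither $s$ nor $t$.

Put $\delta=1/(4n)$ and $\theta=M/(M+\delta)$. Given $\sigma$, the expected decrease of $\ln(1+M/\delta)$ in one step is
\[
\sum_ur_u\ln\frac{r_u}{\theta r'_u+(1-\theta)r_u}\ \ge\ \tfrac12\theta^2\|r-r'\|_1^2,
\]
by Pinsker's inequality. Since $\ln(1+M/\delta)$ is never negative,
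\[
\Ex\sum_\sigma\theta^2\|r-r'\|_1^2\le2\ln(1+4n\chi).
\]
By \eqref{eq:z}, $z\le\theta q'_v+(1-\theta)M\le\theta q'_v+\delta$. We insert this in \eqref{eq:one}, and use the Cauchy--Schwarz inequality and $\Pr(v\in\lambda)\le q_v$, to get
\[
1\le\Big(2\ln(1+4n\chi)\sum_vq_v(q'_v)^2\Big)^{1/2}+2n\delta.
\]
As $2n\delta=1/2$, the result follows.
\end{proof}

We now pass from bridges to admissible routes. Let $\Gamma\subset V$ be connected, and let $\partial\Gamma$ be the set of its neighbours in $V\setminus\Gamma$. For each vertex of $\partial\Gamma$ keep just one edge to $\Gamma$, and then contract $\Gamma$ to a point. The order of the edges around that point is a cyclic order on $\partial\Gamma$.

\begin{lemma}\label{lem:quad}
Let $X,X',Y,Y'$ be disjoint intervals of $\partial\Gamma$, in this cyclic order or its reverse. Let $\gamma$ and $\gamma'$ be $\Lambda$-admissible routes that avoid $\Gamma$, and go from $X$ to $Y$ and from $X'$ to $Y'$ respectively. Put $p_v=p_v(\gamma)+p_v(\gamma')$. Then $\sum_vp_v^3\ge c(\ln\Lambda)^{-4}$.
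\end{lemma}

\begin{proof}
Replace the contracted point by four vertices, with steps of weight one from $s$ to $X$, from $s'$ to $X'$, from $Y$ to $t$, and from $Y'$ to $t'$. The resulting graph can be drawn as in Lemma~\ref{lem:cross}.

Start with $Z=\emptyset$. As long as $G_Z(s,t)$ and $G_Z(s',t')$ both exceed $1/(2\Lambda)$, apply Lemma~\ref{lem:cross} with $Z$ deleted. Since $\chi\le(2\Lambda W)^2$ and $n\le W\le\Lambda$, it gives
\[
\sum_{v\in V\setminus(\Gamma\cup Z)}(q_v+q'_v)^3\ge c/\ln\Lambda.
\]
So some $v$ in this sum has $q_v+q'_v>0$ and $p_v\le C(\ln\Lambda)^{1/3}\|p\|_3(q_v+q'_v)$. Add it to $Z$. This multiplies $G_Z(s,t)G_Z(s',t')$ by $(1-q_v)(1-q'_v)\le e^{-q_v-q'_v}$.

That product is at most $\Lambda^2$ at the start, and exceeds $(2\Lambda)^{-2}$ before the last step. Thus the chosen values of $q_v+q'_v$ sum to at most $C\ln\Lambda$, and at the end
\[
\sum_{v\in Z}p_v\le C(\ln\Lambda)^{4/3}\|p\|_3.
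\]
By admissibility, one of the two routes now avoids $Z$ with probability at most $1/2$. Hence the left side is at least $1/2$.
\end{proof}

\subsection{Walks that often meet}\label{sec:meet}

The walks in \eqref{eq:schur} need not end on a common boundary, so we must create one. The idea of using one curve of a family as a boundary for the others is due to Fox and Pach \cite{FP}. The version that we need does not involve the weights.

\begin{lemma}\label{lem:ground}
Let $0<\mu\le1$ and $\mu'=2^{-13}\mu^5$. Let $\gamma$ and $\beta$ be independent copies of a route with $\iota(\gamma)\ge\mu$ and $\max_vp_v(\gamma)\le\mu'$. Then there are an initial segment $\alpha$ of some possible value of $\gamma$, and a rule choosing an initial segment $\hat\beta$ of $\beta$, such that the following has probability at least $\mu'$: the walk $\hat\beta$ avoids $\alpha$, the walk $\gamma$ meets $\alpha$, and $\gamma$ meets $\hat\beta$ before it first meets $\alpha$.
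\end{lemma}

\begin{proof}
Let $d(\omega)=\Pr(\gamma\text{ meets }\omega)$, and call $\omega$ rich if $d(\omega)\ge\mu/2$. Then $\beta$ is rich with probability at least $\mu/2$. For rich $\omega$, let $\hat\omega$ be the shortest initial segment with $d(\hat\omega)\ge\mu/16$. Then $d(\hat\omega)\le\mu/16+\mu'\le\mu/8$. For other walks put $\hat\omega=\omega$.

With probability at least $x=\mu^2/32$, the walk $\beta$ is rich and $\gamma$ meets $\hat\beta$. Let $\beta_1$ be a third independent copy. By the Cauchy--Schwarz inequality, with probability at least $x^2$ both $\beta$ and $\beta_1$ are rich and $\gamma$ meets both $\hat\beta$ and $\hat\beta_1$. Let $y$ be the probability that $\beta$ and $\beta_1$ are rich and $\hat\beta$ meets $\hat\beta_1$.

Suppose that $y\le x^2/2$. Then, with probability at least $x^2/2$, the walks $\hat\beta$ and $\hat\beta_1$ are disjoint and $\gamma$ meets both. By symmetry it meets $\hat\beta$ first in half of these cases. So the required event has probability at least $x^2/4$ with $\alpha=\hat\beta_1$.

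Suppose that $y>x^2/2$. With probability $y$, the walks $\gamma$ and $\beta$ are rich and $\hat\gamma$ meets $\hat\beta$. Given such $\gamma$ and $\beta$, the probability that $\beta_1$ meets $\gamma$ but avoids $\hat\gamma$ and $\hat\beta$ is at least $\mu/2-\mu/4$. So the required event has probability at least $x^2\mu/8=\mu'$ with $\alpha=\beta_1$.

In either case, we fix a value of $\beta_1$ that is at least as good as the average.
\end{proof}

\begin{lemma}\label{lem:dense}
For each $\mu>0$ there is $c(\mu)>0$ such that every $\Lambda$-admissible route with $\iota(\gamma)\ge\mu$ satisfies $\sum_vp_v(\gamma)^3\ge c(\mu)(\ln\Lambda)^{-4}$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $\mu$. We may assume that $\max_vp_v(\gamma)$ is below any prescribed such constant, since otherwise there is nothing to prove.

Call a route $\xi$ \emph{derived} if it is $\Lambda^C$-admissible and $p_v(\xi)\le Cp_v(\gamma)$ for all $v$. Mixtures of derived routes are derived. Further, take up to three independent derived routes and an event of probability at least $c$. On this event, concatenate in turn one segment of each route, chosen in any way. Conditioned on the event, the result is derived. Indeed, by \eqref{eq:W}, each route has a given segment $\omega$ with probability at most $\Lambda^CW^2w(\omega)$, and the concatenated walk can be cut into its parts in at most $\Lambda^C$ ways. We use these operations a bounded number of times.

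\emph{Step 1: one end on a boundary.} Apply Lemma~\ref{lem:ground}. Let $\xi$ be the part of $\gamma$ before its first visit to $\alpha$, conditioned on there being such a visit and on this part being nonempty. Let $\zeta$ be $\hat\beta$ conditioned to avoid $\alpha$. These routes are derived and avoid $\alpha$, and $\xi$ ends in $\partial\alpha$. Taken independently, they meet with probability at least $c$.

Take independent $\xi_1,\xi_2$ and $\zeta$. Given that $\zeta$ meets $\xi_1$, let $\xi'$ follow $\zeta$ up to its last visit to $\xi_1$, and then follow $\xi_1$ to its end. By the Cauchy--Schwarz inequality and symmetry, with probability at least $c$ the walk $\zeta$ meets both $\xi_1$ and $\xi_2$, and visits $\xi_2$ no later than its last visit to $\xi_1$. In that case $\xi'$ meets $\xi_2$. So the equal mixture $\gamma_1$ of $\xi$ and $\xi'$ is derived, avoids $\alpha$, ends in $\partial\alpha$, and has $\iota(\gamma_1)\ge c$.

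\emph{Step 2: both ends on a boundary.} Apply Lemma~\ref{lem:ground} to $\gamma_1$ read backwards. It gives a final segment $\alpha_1$, which ends in $\partial\alpha$, so that $\Gamma=\alpha\cup\alpha_1$ is connected. Now let $\xi$ be the part of $\gamma_1$ after its last visit to $\alpha_1$, and let $\zeta$ be the segment supplied by the lemma, both conditioned as before. They are derived, avoid $\Gamma$, and meet with probability at least $c$. Both ends of $\xi$ are in $\partial\Gamma$. Let $\nu$ and $\nu'$ be the laws of its first and last vertices.

\emph{Step 3: a forced crossing.} Again take independent $\xi_1,\xi_2,\zeta$. With probability at least $c$, the walk $\zeta$ visits $\xi_1$ and, at the same time or later, $\xi_2$. On that event we follow $\xi_1$, then $\zeta$, then $\xi_2$. This gives a derived route $\gamma_2$ that avoids $\Gamma$ and goes from the start of $\xi_1$ to the end of $\xi_2$. The joint law of its ends is at most $C_0\,\nu\times\nu'$, for a constant $C_0\ge1$.

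Put $\delta=1/(200C_0)$. We may assume that $\nu+\nu'$ gives mass at most $\delta$ to each vertex. Cut $\partial\Gamma$ into $K\le3/\delta$ intervals, each of $(\nu+\nu')$-mass at most $2\delta$. Call an ordered pair of intervals popular if $\gamma_2$ goes from the first to the second with probability at least $1/(2K^2)$. The popular pairs have total probability at least $1/2$, and each has probability at most $4C_0\delta^2$. So there are at least $25/\delta>5K$ of them, and they give more than $2K$ unordered pairs of distinct intervals.

A convex $K$-gon has fewer than $2K$ pairwise non-crossing sides and diagonals. Hence two popular pairs cross. Conditioning $\gamma_2$ on each of them gives two derived routes to which Lemma~\ref{lem:quad} applies.
\end{proof}

To treat small values of $\iota$, we use Lee's separator theorem \cite{Lee}. Let $\mathcal X$ be a finite family of connected vertex sets of a planar graph, with repetitions allowed, and let $e(\mathcal X)$ be the number of ordered pairs of members that meet, diagonal pairs included. The theorem gives a partition $\mathcal X=\mathcal X_1\cup\mathcal S\cup\mathcal X_2$ such that $|\mathcal X_i|\le\frac23|\mathcal X|$, no member of $\mathcal X_1$ meets a member of $\mathcal X_2$, and $|\mathcal S|\le C_1\sqrt{e(\mathcal X)}$, with $C_1$ absolute.

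\begin{theorem}\label{thm:meet}
Let $A$ satisfy \eqref{eq:class}. If a $\Lambda$-admissible route $\gamma$ always has at most $k$ distinct vertices, then
\[
\iota(\gamma)\le C(\ln\Lambda)^2\sqrt k\,\max_vp_v(\gamma).
\]
\end{theorem}

\begin{proof}
The route has finitely many values. After changing their probabilities by factors between $1/2$ and $2$, we may assume that it is uniform on a finite family $\mathcal X_0$, with repetitions. For a subfamily $\mathcal X$, call $e(\mathcal X)/|\mathcal X|$ its degree and $\varrho=e(\mathcal X)/|\mathcal X|^2$ its density.

Suppose that $C_1\sqrt\varrho\le1/12$, and apply the separator theorem. Since $e(\mathcal X)\le e(\mathcal X_1\cup\mathcal S)+e(\mathcal X_2\cup\mathcal S)$, one of the families $\mathcal X_i\cup\mathcal S$ has degree at least $(1+C_1\sqrt\varrho)^{-1}$ times that of $\mathcal X$. It has at most $\frac34|\mathcal X|$ members, so its density is at least $\frac{16}{13}\varrho$. Starting from $\mathcal X_0$, repeat this until $C_1\sqrt\varrho>1/12$. The densities grow geometrically, so the degree falls by only a bounded factor in all.

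The final family therefore has density at least $c$. Its size is at least its degree, and so at least $c\,\iota(\gamma)|\mathcal X_0|$. Let $\xi$ be uniform on it. Two copies of $\gamma$ start at the same vertex with probability at least $1/n$, so $\iota(\gamma)\ge1/n$ and $\xi$ is $\Lambda^C$-admissible. Moreover, $p_v(\xi)\le Cp_v(\gamma)/\iota(\gamma)$ and $\sum_vp_v(\xi)\le k$. By Lemma~\ref{lem:dense},
\[
c(\ln\Lambda)^{-4}\le\sum_vp_v(\xi)^3\le Ck\Big(\frac{\max_vp_v(\gamma)}{\iota(\gamma)}\Big)^2.\qedhere
\]
\end{proof}

\subsection{Distribution of the entries above the threshold}\label{sec:order}

Let $g_Z(v,t)=\sum_uG_Z(v,u)P(u,t)$. This is the total weight of the walks of at least one step from $v$ to $t$ that avoid $Z$, except perhaps at their last position. It decreases as $Z$ grows. By \eqref{eq:schur}, it bounds the entry $(v,t)$ of the Schur complement if $v\notin Z$ and no member of $Z$ has been eliminated.

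The next lemma shields a set $T$ from every vertex, by postponing a set much smaller than $T$.

\begin{lemma}\label{lem:screen}
Let $k\ge1$ and $R\subseteq V$. Suppose that the walks that avoid $R$ and have more than $k$ distinct vertices have total weight at most $\tau/(4W)$. Then, for every $T\subseteq V$, there is a set $B$ with $|B|\le|T|/16$ such that
\[
\#\{t\in T:\ g_{R\cup B}(v,t)\ge\tau\}\le C\ell^4\sqrt k\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
Put $m=|T|$ and $d=\lceil C_2\ell^4\sqrt k\,\rceil$, with $C_2\ge8$ to be chosen. Start with $Z=R$. Let $T(v)=\{t\in T:g_Z(v,t)\ge\tau\}$, and let $\mathcal E$ be the set of pairs $(v,t)$ with $|T(v)|\ge d$ and $t\in T(v)$. We shall enlarge $Z$ until $\mathcal E$ is empty.

For $(v,t)\in\mathcal E$, choose one of the walks counted by $g_Z(v,t)$ with probability proportional to its weight. \emph{Trim} it by removing its last position, and let $q_u^{vt}$ be the probability that the trimmed walk visits $u$. We claim that, if $\mathcal E\ne\emptyset$, then some $u\notin Z$ has
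\begin{equation}\label{eq:hub}
\frac1{|\mathcal E|}\sum_{(v,t)\in\mathcal E}q_u^{vt}\ \ge\ \frac{c\,d}{m\ell^2\sqrt k}.
\end{equation}

Put $\Lambda=4W^2/\tau$, so that $\ln\Lambda\le2\ell$. Call the chosen walk good if it has at most $\Lambda$ positions and, once trimmed, at most $k$ distinct vertices. By \eqref{eq:W}, the hypothesis, and $P(u,t)\le W$, the other walks have total weight at most $\tau/2$. So the walk is good with probability at least $1/2$. Let $\gamma$ be the route that picks $(v,t)$ uniformly from $\mathcal E$, picks a walk conditioned to be good, and trims it. Then $\Pr(\gamma=\omega)\le2Ww(\omega)/\tau$, so $\gamma$ is $\Lambda$-admissible. Also, $p_u(\gamma)$ is at most twice the left side of \eqref{eq:hub}. Put $p=\max_up_u(\gamma)$.

We use the crossing lemma in the following form (cf.\ \cite{PT}). Let a simple graph have $N$ vertices and $e\ge4N$ edges. Map its vertices to points of the sphere, and its edges to arcs joining them. Then the number $x$ of pairs of edges that have no common end, but whose arcs intersect, is at least $e^3/(64N^2)$. Indeed, a small perturbation and the Hanani--Tutte theorem \cite{Tutte} give $x\ge e-3N$. One applies this to the subgraph that keeps each vertex with probability $4N/e$, and takes expectations.

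Choose $v_1,\dots,v_m$ independently, each as the first member of a uniform pair in $\mathcal E$. Join $v_i$ to a uniformly random $d$-subset of $T(v_i)$ by independent good walks. Treating the $v_i$ as $m$ new vertices, we have mapped a simple bipartite graph with $2m$ vertices and $md$ edges to the sphere. So $x\ge md^3/256$. For $i\ne j$, a random edge at $v_i$ and a random edge at $v_j$ give independent copies of $\gamma$ when trimmed. If their ends in $T$ differ and the walks intersect, then either the trimmed walks meet, or the end of one lies on the other trimmed walk. Hence $\Ex x\le\frac12m^2d^2(\iota(\gamma)+2p)$, and so
\[
\iota(\gamma)+2p\ge\frac d{128m}.
\]
Together with Theorem~\ref{thm:meet}, this proves \eqref{eq:hub}.

Add to $Z$ a vertex $u$ that maximises the left side of \eqref{eq:hub}, and repeat. To count the steps, put
\[
\Phi=\sum_{(v,t)\in\mathcal E}\Big(1+\ln\frac{g_Z(v,t)}\tau\Big),\qquad\text{so that}\quad|\mathcal E|\le\Phi\le2\ell|\mathcal E|.
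\]
A step multiplies $g_Z(v,t)$ by $1-q_u^{vt}$, and no new pair enters $\mathcal E$. Each term of $\Phi$ therefore falls by at least $q_u^{vt}$, whether or not its pair stays in $\mathcal E$. So $\Phi$ loses at least the fraction $cd/(m\ell^3\sqrt k)$ of its value. Initially $\Phi\le2\ell n^2$, and $\Phi\ge1$ until the process ends. Thus there are at most $Cm\ell^4\sqrt k/d$ steps, which is at most $m/16$ if $C_2$ is large enough. Let $B$ be the set of added vertices.
\end{proof}

The postponed vertices must themselves be shielded. Since each new set is a fixed fraction of the previous one, this process closes after logarithmically many rounds, and gives our main result.

\begin{theorem}\label{thm:main}
Let $A$ satisfy \eqref{eq:class}, let $0<\tau\le1$, and let $\ell$ be as in \eqref{eq:ell}. There is an ordering, the same for rows and columns, in which \eqref{eq:main} holds. In particular,
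\begin{equation}\label{eq:sums}
\sum_jn_j\le C\ell^{11/2}n,\qquad\sum_jn_j^2\le C\ell^{12}n,\qquad\max_jn_j\le C\ell^4n^{1/3}.
\end{equation}
A randomised algorithm finds such an ordering, with probability at least $1/2$, in $\Oh(n^4)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Put $J=\lfloor\log_2n\rfloor+1$. Take a uniformly random permutation of $V$, and let $R_l$ consist of its first $\lfloor2^{-l}n\rfloor$ members, for $0\le l\le J$. Thus $R_0=V$ and $R_J=\emptyset$. Put
\[
k_l=2^{l+1}\ln(8JW^2/\tau)\le C\ell\,2^l.
\]
For $l<J$, a walk with more than $k_l$ distinct vertices avoids $R_l$ with probability at most $\exp(-2^{-l-1}k_l)=\tau/(8JW^2)$. For $l=J$ there is no such walk. By Markov's inequality, with probability at least $1/2$ the hypothesis of Lemma~\ref{lem:screen} holds for all the pairs $(k_l,R_l)$, $1\le l\le J$. Assume that it does. It then holds for $A^T$ too, and the lemma applies to $A^T$ with the same $\ell$, because its proof uses $\kappa$ only through $W\le n\kappa$.

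For $1\le l\le J$ and $i=0,1,\dots$, we define sets $T_l^i$ and $B_l^i$, beginning with $T_l^0=R_{l-1}$. Apply Lemma~\ref{lem:screen} with $(k,R,T)=(k_l,R_l,T_l^i)$ to both $A$ and $A^T$, and let $B_l^i$ be the union of the two sets obtained. Then $|B_l^i|\le|T_l^i|/8$. With $B_0^i=\emptyset$, put
\[
T_l^{i+1}=\bigcup_{l'\ge l-1}B_{l'}^i.
\]
By induction on $i$, we have $|T_l^i|\le2^{1-i-l}n$. So $T_l^i$ is empty for $i\ge J$, and every $B_J^i$ is empty. Define
\[
V_l=R_l\cup\bigcup_i\bigcup_{l'\ge l}B_{l'}^i.
\]
Then $V=V_0\supseteq V_1\supseteq\dots\supseteq V_J=\emptyset$, and
\begin{equation}\label{eq:levels}
V_{l-1}=\bigcup_{i<J}T_l^i,\qquad|V_{l-1}|\le2^{2-l}n.
\end{equation}
We eliminate $V_0\setminus V_1$ first, then $V_1\setminus V_2$, and so on, in any order within each set.

Suppose that the pivot $v$ at step $j$ is in $V_{l-1}\setminus V_l$. No member of $V_l$ has been eliminated, and all the remaining unknowns are in $V_{l-1}$. By \eqref{eq:schur}, the entry $(v,t)$ has modulus at most $g_{V_l}(v,t)$. Since $V_l\supseteq R_l\cup B_l^i$, this reaches $\tau$ for at most $C\ell^4\sqrt{k_l}$ vertices $t$ of each $T_l^i$. The same holds for the pivot column. By \eqref{eq:levels},
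\[
n_j\le CJ\ell^4\sqrt{\ell\,2^l}\qquad\text{and}\qquad n-j+1\le2^{2-l}n,
\]
which gives \eqref{eq:main}. The first two bounds in \eqref{eq:sums} follow by summation. The third follows from \eqref{eq:main} and $n_j\le2(n-j)$.

It remains to count the cost. In Lemma~\ref{lem:screen},
\[
q_u^{vt}=\frac{G_Z(v,u)\,g_Z(u,t)}{G_Z(u,u)\,g_Z(v,t)},
\]
so a step takes $\Oh(n^3)$ operations. The lemma is used at most $2J^2$ times, with at most $n$ steps in all. We abandon the run if any use exceeds its allowance of steps.
\end{proof}

The same bounds hold for the entries of $L$ and $U$ of modulus at least $\tau$, and for those of the Cholesky factor when $A$ is symmetric. To see this, recall that the pivots lie in $[1/\kappa,1]$, and apply the theorem with $\tau/\kappa$ in place of $\tau$.

\subsection{Flushing to zero, and layer-adapted meshes}\label{sec:cost}

Algorithm~\ref{al:lu} is Gaussian elimination with a drop tolerance. It may also be read as a model of arithmetic in which $\tau$ is the underflow threshold. Apart from the flushing, we assume that its operations are exact. Operations on zeros are skipped.

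\begin{algorithm}[htb]
\caption{$LU$ factorisation with threshold $\tau$:}\label{al:lu}
\begin{tabbing}
\qquad\=\qquad\=\kill
$\tilde S=A$, $\tilde L=I$, $\tilde U=0$\\
\textbf{for} $j=1:n$\\
\>set to zero each $\tilde S(i,j)$ and $\tilde S(j,i)$, $i>j$, of modulus less than $\tau$\\
\>$\tilde U(j,i)=\tilde S(j,i)$ for $i\ge j$, and $\tilde L(i,j)=\tilde S(i,j)/\tilde S(j,j)$ for $i>j$\\
\>$\tilde S(i,k)=\tilde S(i,k)-\tilde L(i,j)\tilde U(j,k)$ for $i,k>j$\\
\textbf{end}
\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Let $A$ satisfy \eqref{eq:class} and be ordered as in Theorem~\ref{thm:main}. Then Algorithm~\ref{al:lu} does not break down. It performs $\Oh(n\ell^{12})$ arithmetic operations, and its factors have $\Oh(n\ell^{11/2})$ nonzeros. Moreover, $\|A-\tilde L\tilde U\|_\infty\le(n-1)\tau$. If $Au=f$ and $\tilde L\tilde U\tilde u=f$, then
\begin{equation}\label{eq:err}
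\|u-\tilde u\|_\infty\le n\kappa\tau\|\tilde u\|_\infty.
\end{equation}
\end{theorem}

\begin{proof}
We use the comparison argument of \cite{MV}. Let $S$ be the exact Schur complement at the same step. We claim that $\tilde S\ge S$ entrywise on the remaining indices, and that the off-diagonal entries of $\tilde S$ are nonpositive. Flushing preserves both properties. They imply that $\tilde S(j,j)\ge S(j,j)>0$ and
\[
0\le\frac{\tilde S(i,j)\tilde S(j,k)}{\tilde S(j,j)}\le\frac{S(i,j)S(j,k)}{S(j,j)},
\]
so the update preserves them too. Hence at most $n_j$ off-diagonal entries are kept at step $j$, and the counts follow from \eqref{eq:sums}.

Each off-diagonal position is tested once. So $\tilde L\tilde U=A+E$, where $E$ has zero diagonal and entries in $[0,\tau)$. Finally, $u-\tilde u=A^{-1}E\tilde u$.
\end{proof}

The condition of $A$ enters the cost only through $\ln\kappa$. For the scheme \eqref{eq:scheme}, even this dependence can be removed.

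\begin{corollary}\label{cor:mesh}
Let $A$ be the scaled matrix of \eqref{eq:scheme}, for any $\eps>0$, any $\mathbf a$, any $b\ge0$ and any rectangular mesh. For $0<\tau\le1$, there is an ordering in which Algorithm~\ref{al:lu}, applied to $(A+\tau I)/(1+\tau)$, performs at most $Cn\ln^{12}(2n/\tau)$ operations and returns factors with $\|A-\tilde L\tilde U\|_\infty\le n\tau$. The constant $C$ is absolute, and \eqref{eq:err} holds.
\end{corollary}

\begin{proof}
The row sums of $P$ are at most one. So the shifted matrix $I-P/(1+\tau)$ is within $\tau$ of $A$ in the $\infty$-norm, and its inverse has norm at most $2/\tau$. Apply Theorem~\ref{thm:cost} to it.
\end{proof}

Suppose, for instance, that $b\ge\beta^2>0$, and let $h$ be the smallest mesh width in either direction. The row sums of the unscaled matrix are at least $\beta^2$, so
\[
\kappa\le\beta^{-2}\big(\|b\|_\infty+4\eps h^{-2}+2\|\mathbf a\|_\infty h^{-1}\big).
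\]
On the usual Shishkin and Bakhvalov meshes, with $\eps\le1$, the width $h$ is at least a fixed power of $\eps/n$. By \eqref{eq:err}, a relative error $\delta$ in the maximum norm is then reached with $\Oh(n\ln^{12}(n/(\eps\delta)))$ operations, once the ordering is known. Edge and corner layers need no separate treatment.

\subsection{A recirculating flow}\label{sec:lower}

We finish by showing that the exponents in \eqref{eq:main} and \eqref{eq:sums} cannot be reduced. Let $V=\mathbb Z_{2M^2}\times\{1,\dots,M\}$, so that $n=2M^3$. Let $P_0$ be the Markov chain that moves from $(x,y)$ to each of $(x+1,y)$ and $(x,y\pm1)$ with probability $1/3$, staying in place if the move would leave $V$. The matrix $P_0$ is doubly stochastic, and its graph can be drawn in an annulus. Put
\begin{equation}\label{eq:example}
A=I-\Big(1-\frac1{2n}\Big)P_0,\qquad\text{so that}\quad\kappa=2n.
\end{equation}
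This is an upwind scheme for flow around a closed channel, with crosswind diffusion and weak reaction.

\begin{theorem}\label{thm:lower}
Let $A$ be given by \eqref{eq:example}, with $M$ sufficiently large, and let $\tau=n^{-4}$. In every ordering, $n_j\ge cM$ for at least $cM$ values of $j$.
\end{theorem}

\begin{proof}
Observe the coordinate $y$ just after each step in the $x$-direction. It forms a Markov chain with matrix $Q=(I+K)^{-1}$, where $K$ is the Laplacian of the path on $M$ vertices. The normalised eigenvectors of $Q$ have entries of modulus at most $\sqrt{2/M}$, and its eigenvalues are
\[
\big(1+4\sin^2(\pi i/2M)\big)^{-1}\le e^{-i^2/M^2},\qquad0\le i<M.
\]
So every entry of the symmetric matrix $Q^{2M^2}$ lies between $1/(2M)$ and $2/M$.

A \emph{lap} is the part of a trajectory from one entry into the column $x=0$ until just before the next. Consider a stationary, doubly infinite sequence of laps, each starting at a uniform $y$. A lap makes $3/M$ visits to each vertex on average, and so has mean length $3n/M$.

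Fix an ordering, and let $F$ be its shortest initial segment that contains a lap with probability at least $7/8$. That probability is at most $7/8+3/M\le15/16$. By averaging, there is a vertex $z=(0,y)\in F$ such that a lap starting at $z$, and the lap before it, each lie in $F$ with probability at least $3/4$.

Run the chain from $z$. Whatever has happened by the end of one lap, the next lap but one leaves $F$ with probability at least $1/32$. So, for an absolute constant $C_3$, there is probability at least $1/2$ that the first exit from $F$ occurs during laps $2,\dots,C_3$ and within $n$ steps. Each vertex is visited during these laps with probability at most $6C_3/M$. The vertices at which such an exit occurs with probability below $1/(4n)$ account for at most $1/4$. Hence at least $M/(24C_3)$ vertices $t\notin F$ are reached with probability at least $1/(4n)$. Since $(1-1/(2n))^n\ge1/2$, the walks from $z$ through $F$ to each such $t$ have total weight at least $1/(8n)$.

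The same argument applies backwards in time. Given that a lap starts at $z$, the probability of a particular sequence of preceding steps is at most three times its $P_0$-weight. So there are at least $M/(24C_3)$ vertices $s\notin F$ from which the walks through $F$ to $z$ have total weight at least $1/(24n)$.

Cut the walks from $s$ to $t$ at their first visit to $z$, and use $G_{V\setminus F}(z,z)\le2n$. By \eqref{eq:schur}, once $F$ has been eliminated,
\[
|S(s,t)|\ge\frac1{24n}\cdot\frac1{2n}\cdot\frac1{8n}\ge n^{-4}
\]
for all such $s\ne t$. Later steps can only increase this. Choose disjoint sets of $\mu=\lfloor M/(48C_3)\rfloor$ such vertices $s$ and $\mu$ such vertices $t$. The first $\lceil\mu/2\rceil$ of them to be eliminated each have $n_j\ge\mu/2$.
\end{proof}

Thus $\max_jn_j\ge cn^{1/3}$ in every ordering, and no bound of polylogarithmic size on all the $n_j$ is possible. Now take a block diagonal matrix, of total order $n$, made of copies of \eqref{eq:example}. In every ordering, at least $cn/M^2$ pivots have $n_j\ge cM$. The first of them has $n-j+1\ge cn/M^2$, and so $n_j\ge c\sqrt{n/(n-j+1)}$. As $M$ varies, this shows that \eqref{eq:main} is sharp at every scale, up to the power of $\ell$.

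\section{Conclusions}\label{sec:concl}

We have shown that every nonsingular M-matrix with a planar graph, scaled to unit diagonal, has an ordering in which only $\tilde\Oh(n)$ entries of its $LU$ factors exceed a threshold $\tau$. In that ordering, an approximate factorisation with backward error $n\tau$ takes $\tilde\Oh(n)$ operations. So the nearly linear numerical fill observed in \cite{NM15} does not depend on a small parameter, on symmetry, or on a uniform mesh. Planarity and the sign pattern are enough.

The results are asymptotic. We have not tried to reduce the powers of $\ell$, and we do not claim an advantage over nested dissection at present problem sizes. Nor have we analysed rounding errors other than flushing to zero.

The main open question is whether a good ordering can be found in nearly linear time, or written down directly for smooth flows. The proof suggests what it should do: postpone a random sample of the unknowns, together with those through which much of the fill-in passes. Our argument uses both planarity and the absence of cancellation. It does not cover nine-point stencils, three-dimensional problems, or stabilised finite element matrices with positive off-diagonal entries.

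\end{document}
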